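# Exact Nash equilibrium seeking in two-network zero-sum games with the optimal number of cost measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-network zero-sum games over unbalanced directed graphs, in which each agent can only measure its own nonsmooth cost. Yue and Meng proved almost sure convergence to a neighborhood of the Nash equilibrium under strict convexity-concavity. We give a distributed subgradient-free algorithm that converges almost surely to an exact Nash equilibrium without strictness. In dimension $n$, a network of $m$ agents reaches relative accuracy $\varepsilon$ after $\tilde O(n\min\{\varepsilon^{-2},\,n+\sqrt m/\varepsilon,\,mn\})$ measurements in total. Under a second tuning, no agent makes more than $\tilde O(1+\frac nm\min\{\varepsilon^{-2},\,\sqrt{n+m}/\varepsilon,\,mn\})$ measurements. Both bounds are shown to be optimal among all randomized algorithms, up to logarithmic factors.

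## I. Introduction

In a two-network zero-sum game, each player is a team whose cost is a sum of functions held by its members. Gharesifard and Cortés [2] introduced the model. Lou et al. [3] treated switching unbalanced graphs, and Huang et al. [4] gave regret bounds. These methods need subgradients. Yue and Meng [1] replaced subgradients by cost measurements. Their main theorem assumes strict convexity-concavity. It bounds the limiting cost error almost surely by a multiple of a smoothing parameter, and it gives no rate.

Rates are available from other work on saddle points. Decentralized nonsmooth methods use $O(\varepsilon^{-2})$ subgradients per node [5], [6]. The two-point method of [7], applied to a randomly drawn agent, uses $O(n/\varepsilon^2)$ measurements in total. Cutting planes [8] with finite differences [9] use $\tilde O(mn^2)$. The best total known to us is therefore
$$\tilde O\big(\min\{n/\varepsilon^2,\ mn^2\}\big).\tag{1}$$
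Bounds of order $\sqrt m/\varepsilon$ are known for sums with smooth terms [10], and for minimization with proximal oracles [11]. Neither is available here. Lower bounds for exact measurements of a single convex function were proved by Kerger [12] and Zhang et al. [13]. Dorn et al. [14] obtained $\Omega(n\min\{n,\varepsilon^{-1/2}\})$ for a single bilinear game. These lower bounds do not grow with $m$.

We make three contributions. First, we strengthen the theorem of [1], with a new algorithm, to exact almost sure convergence in merely convex-concave games. Second, up to logarithms, the algorithm can be tuned to use
$$T_m(\varepsilon)=n\min\Big\{\frac1{\varepsilon^2},\ n+\frac{\sqrt m}{\varepsilon},\ mn\Big\}\tag{2}$$
measurements in total, or
$$K_m(\varepsilon)=1+\frac nm\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt{n+m}}{\varepsilon},\ mn\Big\}\tag{3}$$
measurements per agent. The middle terms are the new ones. They improve (1) by a factor as large as $\min\{m,\sqrt n\}$. Third, we prove matching lower bounds for both (2) and (3).

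Several ingredients are borrowed. Our cuts come from Fitzpatrick's representation of monotone operators [15], and keeping one dual vector per agent follows Point-SAGA [16]. We also use extragradient steps [17], continuous exponential weights [18], recursive regularization [19], [20], and the constraint reduction of [21]. The centroid method and the selection rule that boosts confidence are classical [22].

Section II states the problem, and Section III describes the algorithm. Section IV contains the main results, Section V compares the bounds, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $B(c,r)$ is a closed ball, and $e_l$ is a coordinate vector. $\mathrm{KL}$ denotes relative entropy. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. A tilde hides a fixed power of $\log(2mn/\varepsilon)$.

## II. Preliminaries and Problem Statement

### A. Graph theory

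To *flood* a message means that every node forwards it on first receiving it. In a strongly connected digraph with $m$ nodes, the message reaches all nodes within $m-1$ rounds. No weights or out-degrees are needed.

### B. Convex analysis

$P_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$. Affine images of log-concave distributions are log-concave. We use two further facts.

**(L1)** [23, Lemmas 5.4 and 5.7] A real log-concave variable $X$ with standard deviation $\sigma>0$ satisfies $\Pr(X\ge \mathbb EX)\le1-1/e$ and $\Pr(|X-\mathbb EX|>t\sigma)\le e^{1-t}$.

**(L2)** [24] If $p\propto e^{-L}$ and $L$ is $a$-strongly convex, then $\operatorname{Cov}(p)\preceq I/a$. Applying this to exponential tilts of $p$, the variational formula for relative entropy gives
$$\mathrm{KL}(p'\|p)\ge\tfrac a2\|\operatorname{mean}(p')-\operatorname{mean}(p)\|^2\quad\text{for every }p'.$$

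### C. Saddle point, zero-sum game, and Nash equilibrium

Let $\mathcal X\subseteq\mathbb R^{n_1}$ and $\mathcal Y\subseteq\mathbb R^{n_2}$ be closed and convex, possibly unbounded. Put $\mathcal Z=\mathcal X\times\mathcal Y$ and $n=n_1+n_2$. When $x$ minimizes and $y$ maximizes a continuous convex-concave function $F$, the Nash equilibria are the saddle points of $F$ on $\mathcal Z$. They form a closed convex set $\mathcal Z^*$. For convex-concave $f$, the operator $\partial_xf\times\partial_y(-f)$ is monotone.

### D. Problem statement

We use the model of [1]. Subnetwork $\iota\in\{1,2\}$ has agents $\mathcal V_\iota=\{1,\dots,m_\iota\}$, who know their labels and $m_\iota$ and communicate over a digraph $\mathcal G_\iota$. The costs satisfy
$$F=\sum_{i\in\mathcal V_1}f_{1i}=\sum_{i\in\mathcal V_2}f_{2i},\qquad \mathcal Z^*\ne\emptyset.$$
A *measurement* is one exact evaluation of $f_{\iota i}$ by its owner, at a point of its choice. The goal is to drive the states of $\mathcal V_1$ and $\mathcal V_2$ to the two components of a Nash equilibrium with few measurements. Local computation is not counted.

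## III. Distributed stochastic subgradient-free algorithm

### A. Finite-difference approximations of subgradients

**Assumption 3.1.** For some $\mu_0>0$, each $f_{\iota i}$ is convex-concave and $G$-Lipschitz on the product of the $\mu_0$-neighborhoods of $\mathcal X$ and $\mathcal Y$.

**Assumption 3.2.** $\mathcal G_1$ and $\mathcal G_2$ are strongly connected.

The agents know $\mathcal Z$, $\mu_0$, $G$, a starting point $z^0=(x^0,y^0)\in\mathcal Z$, and a positive bound $R\ge\operatorname{dist}(z^0,\mathcal Z^*)$. Remark 4.1 shows that convergence does not require knowing $G$ or $R$.

The two subnetworks run the same procedure independently, so the links between them are not needed. We describe one of them. We drop $\iota$ and write $V_i=\partial_xf_i\times\partial_y(-f_i)$.

Given $p\in\mathcal Z$, agent $i$ draws $p'$ uniformly from $p+[-\mu,\mu]^n$. It forms the vector $D_i(p)$ with entries
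$$D_{il}(p)=\pm\frac{f_i(p'+he_l)-f_i(p')}{h},$$
using the plus sign for $x$-coordinates and the minus sign for $y$-coordinates. This takes $n+1$ measurements. The parameters $\mu$ and $h$ are chosen in Lemma 3.1.

### B. The proposed algorithm

The algorithm runs in epochs $s=1,2,\dots$, with target accuracy $\varepsilon_s=2^{-s}$. Epoch $s$ starts from $c_0=z^0$ and has stages $j=0,\dots,s$. Stage $j$ computes a center $c_{j+1}$. Define
$$r_j=\frac{2R}{(s+1)^j},\qquad \lambda_j=\frac{\varepsilon_sG}{(s+1)r_j},\qquad q_j(z)=\sum_{l\le j}\lambda_l(z-c_l),$$
and $\mathcal Z_j=\mathcal Z\cap\bigcap_{l\le j}B(c_l,r_l)$. Note that $\|q_j\|\le\varepsilon_sG$ on $\mathcal Z_j$. Let $z_j^*$ be the unique saddle point on $\mathcal Z$ of
$$\frac{F(x,y)}m+\sum_{l\le j}\frac{\lambda_l}2\big(\|x-c_l^x\|^2-\|y-c_l^y\|^2\big),\qquad c_l=(c_l^x,c_l^y).$$

Stage $j$ works in the coordinates $(z-c_j)/r_j$. Let $\mathcal C\subseteq B(0,1)$ and $z^*$ be the images of $\mathcal Z_j$ and $z_j^*$, and put
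$$\lambda=\frac{\varepsilon_s}{6(s+1)},\qquad \rho=\frac1{6(s+1)},\qquad \kappa=\frac1{\lambda\rho^2}.$$

When agent $i$ is *called* at $w\in\mathbb R^n$, it sets $p=c_j+r_jP_{\mathcal C}w$ and answers
$$g=\frac{P_{B(0,G)}D_i(p)+q_j(p)}{6G}+\frac23\,\frac{w-P_{\mathcal C}w}{\|w-P_{\mathcal C}w\|},\tag{4}$$
with $0/0=0$. A *short call* at $w\in\mathcal C$ draws $i$ and a coordinate $l$ uniformly. It returns $\hat g=(nD_{il}(p)e_l+q_j(p))/(6G)$ and takes two measurements.

Agent 1 draws and floods all random labels, and every answer is flooded. Messages thus contain $O(n)$ numbers, and all agents of the subnetwork can perform the same updates. A stage uses one of four routines. The first two are new, and the last two are standard.

**Routine 1 (annealed cuts).** Let $\mathcal H$ be the space of $\theta=(z,u_1,\dots,u_m)\in(\mathbb R^n)^{m+1}$ with $\sum_iu_i=0$, normed by $\|\theta\|_{\mathcal H}^2=\|z\|^2+\frac1m\sum_i\|u_i\|^2$. Fix $N\ge n$. Set $\beta=N/(64\sqrt m)$ and $p_1\propto\exp(-N\|\theta\|_{\mathcal H}^2/2)$. For $t=1,\dots,N$:

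1. Let $\theta^t=(z^t,u^t)$ be the mean of $p_t$. Draw $i$ uniformly and put $\omega(\theta)=\langle u_i-u_i^t,z-z^t\rangle$. An answer $g$ of agent $i$ at $w$ defines the *cut*
$$\theta\mapsto\omega(\theta)-\langle g-u_i,w-z\rangle=\langle g-u_i^t,z\rangle+\langle w-z^t,u_i\rangle+\text{const}.\tag{5}$$
2. Call agent $i$ at $z^t$ and let $\ell$ be the resulting cut. Set $b=b_0:=\beta/(\sqrt N(1+\|u_i^t\|))$.
3. Let $p_{b,\ell}\propto e^{-b\ell}p_t$ have mean $\bar\theta=(\bar z,\bar u)$. Raise $b$ continuously, possibly by zero, until $b=\beta$ or
$$\omega(\bar\theta)\ge\mathbb E_{p_{b,\ell}}\ell+1/b.\tag{6}$$
4. If $b=\beta$, set $p_{t+1}=p_{\beta,\ell}$. Otherwise call agent $i$ at $\bar z$, replace $\ell$ by its maximum with the new cut, and return to step 3.

The output is $\frac1N\sum_tP_{\mathcal C}z^t$.

**Routine 2 (paired cuts).** Let $\varphi(v)=3v^2$ for $|v|\le\frac1{12}$, and $\varphi(v)=\frac{|v|}2-\frac1{48}$ otherwise. Let $\mathcal U=\{u:\sum_iu_i=0,\ \|u_i\|\le1\ \forall i\}$. Set $\beta=\eta\sqrt{n+m}$, where $\eta$ is a small universal constant. Start from $u^1=0$ and $L_1(z)=(n+m)\|z\|^2/2$. For $t=1,\dots,N$:

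1. Let $z^t$ and $C_t$ be the mean and covariance of $p_t\propto e^{-L_t}$ on $\mathbb R^n$. Draw $i$ uniformly.
2. Call agent $i$ at $z^t$ to get $g$. Put $\Delta=-6\beta C_t(g-u_i^t)$, and call it at $z^t+\Delta$ to get $g'$.
3. Obtain $u^{t+1}$ by subtracting $\beta\Delta$ from block $i$ of $u^t$ and projecting onto $\mathcal U$. Set
$$L_{t+1}(z)=L_t(z)+\beta\langle g+g'-2u_i^t,z-z^t\rangle+\varphi\big(\beta\langle g'-g,z-z^t\rangle\big).$$

The output is $\frac1N\sum_tP_{\mathcal C}z^t$.

**Routine 3 (two-point descent).** Start from $z^1=0$ and iterate $z^{t+1}=P_{\mathcal C}(z^t-\hat g_t/(\lambda t))$, where $\hat g_t$ is a short call at $z^t$. Output $z^{N+1}$.

**Routine 4 (centroid cuts).** Start from the body $B(0,2)$. At each step $t\le N$, call all agents at its centroid $w_t$, average the answers to get $\bar g_t$, and keep the part where $\langle\bar g_t,w_t-z\rangle\ge0$. For a tolerance $\delta$, output a point $z\in\mathcal C$ with $\langle\bar g_t,w_t-z\rangle\ge\lambda\|P_{\mathcal C}w_t-z\|^2-\delta$ for all $t$, or $0$ if there is none.

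The *total tuning* uses whichever of Routines 1, 3, 4 has the least total cost in Lemma 4.3 below. The *balanced tuning* uses whichever of Routines 2, 3, 4 has the least cost per agent.

A stage runs its routine $M_s=\lceil8\log(20(s+1)/\varepsilon_s)\rceil$ times independently. It selects the first output that lies within $2\rho$ of more than half of the outputs, or $0$ if there is none. In the original coordinates this point is $c_{j+1}$. It lies in $\mathcal Z_j$, so $\mathcal Z_{j+1}$ is nonempty.

At the end of the epoch, agents of $\mathcal V_1$ take the $x$-part of their $c_{s+1}$ as their state $x_i^s$. Agents of $\mathcal V_2$ take the $y$-part of theirs as $y_i^s$.

The next lemma, proved in Appendix A, contains all that the routines need to know about the game.

**Lemma 3.1.** Suppose that Assumption 3.1 holds and $z^*\in\mathcal C$. There is $u^*\in\mathcal U$ with the following property. For any $\delta,\pi>0$, one can choose $\mu,h$ from known quantities so that, conditionally on the past:

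(i) each answer (4) has $\|g\|\le1$, and with probability at least $1-\pi$,
$$\langle g-u_i^*,w-z^*\rangle\ge\lambda\|P_{\mathcal C}w-z^*\|^2-\delta;\tag{7}$$

(ii) each short call has $\mathbb E\|\hat g\|^2\le n$ and $\mathbb E\langle\hat g,w-z^*\rangle\ge\lambda\|w-z^*\|^2-\delta$.

## IV. Main results

We first analyze a single stage. We then prove convergence of the whole algorithm, and finally its optimality.

### A. Accuracy and cost of one stage

The three lemmas below are proved in Appendices B, C and D. In the first two, we assume that $z^*\in\mathcal C$ and that every answer satisfies $\|g\|\le1$ and (7) with $\delta\le1/N$.

**Lemma 4.1.** Routine 1 makes $O(N\log N)$ calls in expectation, and its output $\hat z$ satisfies
$$\mathbb E\|\hat z-z^*\|^2=O\Big(\frac{\sqrt m\,\log N}{\lambda N}\Big).$$

**Lemma 4.2.** The output $\hat z$ of Routine 2 satisfies
$$\mathbb E\|\hat z-z^*\|^2=O\Big(\frac{\sqrt{n+m}\,\log(N+n+m)}{\lambda N}\Big).$$

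**Lemma 4.3.** Suppose that Assumption 3.1 holds. Each routine can be given parameters and a measurement cap so that, whenever $z^*\in\mathcal C$, its output is within $\rho$ of $z^*$ with probability at least $3/4$. A run that would exceed the cap stops and outputs $0$. The caps are:

- Routine 1: $\tilde O(n^2+n\sqrt m\,\kappa)$ in total;
- Routine 2: $\tilde O(n+n\sqrt{n+m}\,\kappa/m)$ per agent;
- Routine 3: $\tilde O(n\kappa^2)$ in total and $\tilde O(1+n\kappa^2/m)$ per agent;
- Routine 4: $\tilde O(n^2)$ per agent.

### B. Almost sure convergence to the Nash equilibrium

**Theorem 4.1.** Suppose that Assumptions 3.1 and 3.2 hold, and let $(x^*,y^*)$ be the Nash equilibrium nearest to $z^0$.

(i) With probability one, $x_i^s\to x^*$ for all $i\in\mathcal V_1$ and $y_i^s\to y^*$ for all $i\in\mathcal V_2$.

(ii) For each $s$, with probability at least $1-\varepsilon_s/10$, all agents and all $(x,y)\in\mathcal Z$ satisfy
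$$F(x_i^s,y)-F(x^*,y^*)\le m_1G\varepsilon_s\,(4R+\|y-y^0\|),$$
$$F(x^*,y^*)-F(x,y_i^s)\le m_2G\varepsilon_s\,(4R+\|x-x^0\|).$$

(iii) On every run, epochs $1,\dots,s$ cost subnetwork $\iota$ at most $\tilde O(T_{m_\iota}(\varepsilon_s))$ measurements under the total tuning. Under the balanced tuning they cost each of its agents at most $\tilde O(K_{m_\iota}(\varepsilon_s))$.

**Proof:** Fix a subnetwork and an epoch, and put $z_{-1}^*=(x^*,y^*)$. Call the center $c_l$ *good* if $\|c_l-z_{l-1}^*\|\le r_l/2$. The center $c_0$ is good by the choice of $R$.

Monotonicity and the optimality conditions of $z_l^*$ and $z_{l-1}^*$ give $\langle c_l-z_l^*,z_l^*-z_{l-1}^*\rangle\ge0$. Hence
$$\|c_l-z_l^*\|^2+\|z_l^*-z_{l-1}^*\|^2\le\|c_l-z_{l-1}^*\|^2.\tag{8}$$
Suppose that $c_0,\dots,c_j$ are good. By (8), $\|z_j^*-c_l\|\le\sum_{k=l}^jr_k/2\le r_l$ for every $l\le j$. Thus $z_j^*\in\mathcal Z_j$, and Lemma 4.3 applies to stage $j$.

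By Hoeffding's inequality, more than half of the outputs are within $\rho$ of $z^*$, except with probability $e^{-M_s/8}$. In that case an output is selected, and it is within $3\rho$ of $z^*$. Since $3\rho r_j=r_{j+1}/2$, the center $c_{j+1}$ is good. A union bound shows that all centers of both subnetworks are good with probability at least $1-\varepsilon_s/10$. We work on this event.

Write $z_s^*=(\tilde x,\tilde y)$ and $c_{s+1}=(\hat x,\hat y)$. For $z=(x,y)\in\mathcal Z$, the optimality condition of $z_s^*\in\mathcal Z_s$ gives
$$\frac{F(\tilde x,y)-F(x,\tilde y)}m\le\langle-q_s(z_s^*),z_s^*-z\rangle\le\varepsilon_sG\,(2R+\|z-z^0\|).$$
Moreover, $\|c_{s+1}-z_s^*\|\le r_{s+1}/2\le\varepsilon_sR/2$. Therefore
$$F(\hat x,y)-F(x,\hat y)\le mG\varepsilon_s\,(3R+\|z-z^0\|).$$
For the first subnetwork, take $x=x^*$ and use $F(x^*,\hat y)\le F(x^*,y^*)$. For the second, take $y=y^*$ and use $F(\hat x,y^*)\ge F(x^*,y^*)$. This proves (ii).

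By the Borel–Cantelli lemma, almost surely all centers are good in all but finitely many epochs. In such an epoch, (8) gives $\|c_{s+1}-z_0^*\|\le r_1=2R/(s+1)$. The point $z_0^*$ depends on $s$ only through $\lambda_0$, and (8) gives $\|z_0^*-z^0\|\le\operatorname{dist}(z^0,\mathcal Z^*)$. Since $\lambda_0\to0$, every cluster point of $z_0^*$ is a saddle point of $F$, and so it is the nearest one. This proves (i).

Finally, epoch $s$ contains $(s+1)M_s=O(s^2)$ runs, and $\kappa=216(s+1)^3/\varepsilon_s$. Summing the caps of Lemma 4.3 over the epochs gives (iii). The additive $n$ in the cap of Routine 2 is dominated by the other term when $1/\varepsilon_s\ge\sqrt{n+m}$. Otherwise the first entry of the minimum in (3) is smaller than the second, and Routines 3 and 4 suffice. ∎

**Remark 4.1.** Part (i) gives the conclusion of the main theorem of [1] with zero limiting error and without strictness. It remains true if epoch $s$ uses $\sqrt s$ in place of both $G$ and $R$. These values are valid bounds for all large $s$, and $r_1$ and $\lambda_0$ still tend to zero.

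### C. Optimality

The *gap* of $(\hat x,\hat y)\in\mathcal Z$ is $\sup_{y\in\mathcal Y}F(\hat x,y)-\inf_{x\in\mathcal X}F(x,\hat y)$. The next theorem is proved in Appendix E.

**Theorem 4.2.** There are universal constants $d_0,\varepsilon_0>0$ such that the following holds. Let $m_1=m_2=m$, $n_1=n_2=d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$. Let $\mathcal X,\mathcal Y$ be unit balls and $G=\mu_0=1$. Suppose that a randomized algorithm returns a pair with gap at most $\varepsilon m$, with probability at least $9/10$, on every game satisfying Assumption 3.1. It may measure anywhere and communicate freely among all $2m$ agents.

(i) If it never makes more than $T$ measurements in total, then $T=\tilde\Omega(T_m(\varepsilon))$.

(ii) If no agent ever makes more than $K$ measurements, then $K=\tilde\Omega(K_m(\varepsilon))$.

Theorem 4.1 attains these bounds with $z^0=0$, $R=2$ and the first $s$ for which $18\varepsilon_s\le\varepsilon$.

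**Remark 4.2.** The optimality concerns measurements only. Routines 1 and 2 call one agent at a time, flood each answer, and use exact moments of log-concave densities. We do not claim optimal communication or running time, or that one tuning attains (2) and (3) at once.

## V. Comparison of the bounds

The table evaluates the bounds in two regimes, omitting logarithms. It is not a simulation. The earlier cost per agent is (1) divided by $m$.

| Regime | Earlier total | $T_m$ | Earlier per agent | $K_m$ |
|---|---|---|---|---|
| $m=\sqrt n,\ \varepsilon=n^{-3/4}$ | $n^{5/2}$ | $n^2$ | $n^2$ | $n^{7/4}$ |
| $m=n,\ \varepsilon=1/n$ | $n^3$ | $n^{5/2}$ | $n^2$ | $n^{3/2}$ |

In the first regime, the whole network needs no more measurements than a single agent that could measure $F$ directly.

## VI. Conclusion

Cost measurements suffice for exact almost sure Nash equilibrium seeking in Lipschitz convex-concave two-network games. The worst-case number of measurements is (2) in total and (3) per agent, up to logarithms. It remains open how many communication rounds are needed to attain these counts.

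## Appendix A

*Proof of Lemma 3.1.* By optimality and the subdifferential sum rule, there are $v_i\in V_i(z_j^*)$ and a vector $\nu$ normal to $\mathcal Z$ at $z_j^*$ such that $\bar v+q_j(z_j^*)+\nu=0$, where $\bar v=\frac1m\sum_iv_i$. Put $u_i^*=(v_i-\bar v)/(6G)$. Then $\sum_iu_i^*=0$ and $\|u_i^*\|\le1/3$.

Assume $\mu\sqrt n+h<\mu_0$. Almost surely $f_i$ is differentiable at $p'$. Put $E=D_i(p)-V_i(p')$. Along coordinate $l$, the component $V_{il}$ is nondecreasing and bounded by $G$. Hence, almost surely,
$$0\le E_l\le V_{il}(p'+he_l)-V_{il}(p')\le2G.$$
Integrating over that coordinate of $p'$ gives $\mathbb EE_l\le Gh/\mu$. So $\mathbb E\|E\|\le nGh/\mu$ and $\mathbb E\|E\|^2\le2nG^2h/\mu$. Projecting $D_i(p)$ onto $B(0,G)$ does not increase its distance from $V_i(p')$.

Let $g_0$ be the first term of (4). Then $\|g_0\|\le1/3$, so $\|g\|\le1$ and $\|g_0-u_i^*\|\le2/3$. Also $\langle w-P_{\mathcal C}w,P_{\mathcal C}w-z^*\rangle\ge0$. These facts give
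$$\langle g-u_i^*,w-z^*\rangle\ge\langle g_0-u_i^*,P_{\mathcal C}w-z^*\rangle.$$
Now $6Gu_i^*=v_i+q_j(z_j^*)+\nu$ and $P_{\mathcal C}w-z^*=(p-z_j^*)/r_j$. Furthermore,
$$\langle V_i(p')-v_i,p-z_j^*\rangle\ge-2G\mu\sqrt n,\qquad \langle\nu,p-z_j^*\rangle\le0,$$
$$\langle q_j(p)-q_j(z_j^*),p-z_j^*\rangle\ge\lambda_j\|p-z_j^*\|^2.$$
Thus (7) holds with $\mu\sqrt n/(3r_j)+\|E\|/(3G)$ in place of $\delta$. Choose $\mu$ so that the first term is at most $\delta/2$. Then choose $h$ small and apply Markov's inequality. This proves (i).

Averaged over $l$, a short call equals $(D_i(p)+q_j(p))/(6G)$. The same calculation applies to this vector, and averaging over $i$ removes $u_i^*$. If $h\le\mu/(2n)$, then $\mathbb E\|D_i(p)\|^2\le4G^2$, so $\mathbb E\|\hat g\|^2\le(8n+2)/36\le n$. ∎

## Appendix B

*Proof of Lemma 4.1.* All densities in the routine satisfy (L2) with $a=N$ in the norm of $\mathcal H$. Put $\theta^*=(z^*,u^*)$, so that $\|\theta^*\|_{\mathcal H}^2\le2$. During iteration $t$, define
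$$\Phi=-\log\mathbb E_{p_t}e^{-b\ell},\qquad S=-b\,\mathbb E_{p_{b,\ell}}\ell=-b\,\partial_b\Phi,\qquad Q=\Phi+2\log\frac b{b_0}+3.$$
Then $\mathrm{KL}(p_{b,\ell}\|p_t)=S+\Phi$. By (L2),
$$|\omega(\bar\theta)|\le\frac{\sqrt m}2\|\bar\theta-\theta^t\|_{\mathcal H}^2\le\frac{S+\Phi}{64\beta}.\tag{9}$$

*Step 1: $Q$ bounds the number of calls.* The first cut is $\langle g-u_i^t,z-z^t\rangle$. For this $\ell$, both $\Phi$ and $\partial_b\Phi$ vanish at $b=0$, and (L2) gives $\partial_b^2\Phi\ge-(1+\|u_i^t\|)^2/N$. At $b=b_0$ we therefore have $\Phi\ge-1$, $S\le1$ and $Q\ge2$.

While $b$ is being raised, (6) fails. So (9) gives $S<1+\frac b{64\beta}(S+\Phi)$. As long as $Q\ge0$, it follows that
$$S\le2+\frac{bQ}{32\beta},\qquad \partial_bQ=\frac{2-S}b\ge-\frac Q{32\beta}.\tag{10}$$

Now suppose that (6) holds and a cut $\ell'$ is added. By (5), $\ell'(\bar\theta)=\omega(\bar\theta)$. Give $(\theta,\tau)$ the log-concave density proportional to $p_t(\theta)e^{-b\tau}\mathbf 1\{\tau\ge\ell(\theta)\}$. Its mean is $(\bar\theta,\ \mathbb E_{p_{b,\ell}}\ell+1/b)$, so $\tau-\ell'(\theta)$ has nonpositive mean. By (L1),
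$$\frac{\mathbb E_{p_t}e^{-b\max\{\ell,\ell'\}}}{\mathbb E_{p_t}e^{-b\ell}}=\Pr(\tau\ge\ell'(\theta))\le1-\frac1e.$$
Thus $Q$ jumps up by more than $0.45$.

Consequently $Qe^{b/(32\beta)}$ never decreases. At any moment when $k$ calls have been made in this iteration, we have $Q\ge1$ and $k\le3Q$, and all earlier values of $Q$ are at most $2Q$.

*Step 2: the calls stay near $z^t$.* Let $\ell^\circ,S^\circ,\Phi^\circ,Q^\circ$ be the values at the moment when the current $b$ was reached. The first bound in (10) holds at that moment, by continuity or by the initial estimate. Hence $\mathrm{KL}(p_{b,\ell^\circ}\|p_t)=S^\circ+\Phi^\circ\le2Q^\circ$. Since $\ell\ge\ell^\circ$, we also have $\mathrm{KL}(p_{b,\ell}\|p_{b,\ell^\circ})\le Q-Q^\circ$.

Applying (L2) twice gives $N\|\bar\theta-\theta^t\|_{\mathcal H}^2\le8Q^\circ+4(Q-Q^\circ)\le8Q$. Every point $w$ called so far therefore satisfies
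$$\|w-z^t\|^2\le16Q/N.\tag{11}$$

This also shows that the iteration ends. By (7), $\ell(\theta^*)\le\omega(\theta^*)+\delta$. By (5) and (11), $\ell$ is $C\sqrt Q$-Lipschitz. Integrating over a unit ball around $\theta^*$ gives $\Phi\le C'\sqrt Q$. Here $C$ and $C'$ are fixed during the iteration, so $Q$ and $k$ stay bounded.

*Step 3: one iteration.* Let $\ell$ and $Q_t$ now denote the final values. For each called point,
$$\|P_{\mathcal C}w-z^*\|^2\ge\tfrac12\|P_{\mathcal C}z^t-z^*\|^2-\|w-z^t\|^2.$$
Using (7), (11), $\lambda\le1$ and $\beta\delta\le1$, we get
$$\beta\ell(\theta^*)\le\beta\omega(\theta^*)-\frac{\beta\lambda}2\|P_{\mathcal C}z^t-z^*\|^2+\frac{Q_t}4+1.\tag{12}$$

Let $\varpi$ be the Gaussian on $\mathcal H$ with mean $\theta^*$ and independent $z$- and $u$-parts, where the $z$-part has covariance $I/N^2$ and the $u$-part has the same covariance as under $p_1$. In particular, $\operatorname{Cov}(u_i)\preceq(m/N)I$. Put $\Psi_t=\mathrm{KL}(\varpi\|p_t)$. Then $\Psi_1\le N+n\log N$.

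By (5), under $\varpi$ each cut multiplied by $\beta$ is a sum of three terms. These are its value at $\theta^*$, the common centered term $-\beta\langle u_i^t,z-z^*\rangle$, and a centered Gaussian of variance at most
$$\frac{\beta^2}{N^2}+\beta^2\,\frac mN\cdot\frac{16Q_t}N\le\frac{17Q_t}{64^2}.$$
The maximum of $k\le3Q_t$ such Gaussians has mean at most $\sqrt{34Q_t\log k}/64\le Q_t/4$. So $\beta\,\mathbb E_\varpi\ell\le\beta\ell(\theta^*)+Q_t/4$.

Next, $\Psi_{t+1}=\Psi_t+\beta\,\mathbb E_\varpi\ell-\Phi$, and
$$Q_t-\Phi=\log N+2\log(1+\|u_i^t\|)+3\le\log N+4+\|u_i^t\|^2.$$
Combining these relations with (12) yields
$$\Psi_{t+1}+\frac{Q_t}2+\frac{\beta\lambda}2\|P_{\mathcal C}z^t-z^*\|^2\le\Psi_t+\beta\omega(\theta^*)+\|u_i^t\|^2+\log N+5.\tag{13}$$

*Step 4: summation.* Average the right side of (13) over $i$. The term $\omega(\theta^*)$ vanishes, because $\sum_i(u_i^*-u_i^t)=0$. By (L2), $\frac1m\sum_i\|u_i^t\|^2\le\|\theta^t\|_{\mathcal H}^2\le4+4\Psi_t/N$. The average is thus at most $(1+4/N)\Psi_t+\log N+9$.

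Since $n\le N$, it follows that $\mathbb E\Psi_t=O(N\log N)$ for all $t\le N$. Summing (13) then gives
$$\sum_t\mathbb EQ_t+\beta\lambda\sum_t\mathbb E\|P_{\mathcal C}z^t-z^*\|^2=O(N\log N).$$
The number of calls is at most $3\sum_tQ_t$. Jensen's inequality gives the bound on $\hat z$. ∎

## Appendix C

*Proof of Lemma 4.2.* The function $\varphi$ is even, convex and $\frac12$-Lipschitz, and $3v^2-36|v|^3\le\varphi(v)\le3v^2$.

Let $X,Y$ be centered log-concave variables, possibly dependent, with standard deviations $\sigma_X,\sigma_Y\le4\eta$. Apply $e^{-U}\le1-U+U^2/2+|U|^3e^{|U|}/6$ to $U=X+\varphi(Y)$. For small enough $\eta$, the tail bound in (L1) and Hölder's inequality give
$$\mathbb Ee^{-X-\varphi(Y)}\le1+\tfrac12\sigma_X^2-3\sigma_Y^2+O(\sigma_X^3+\sigma_Y^3)\le e^{\sigma_X^2-2\sigma_Y^2}.\tag{14}$$
Fix such an $\eta$ with $450\eta^2\le1$.

In iteration $t$, put $a=g-u_i^t$, $a'=g'-u_i^t$, $\zeta=z^t-z^*$ and $\tilde u=u_i^t-u_i^*$. Let $\langle v,v'\rangle_t=\beta^2v^TC_tv'$, with norm $|\cdot|_t$. By (L2), $\beta^2C_t\preceq\eta^2I$. Hence $|v|_t\le\eta\|v\|$ and $\beta^2\|\Delta\|^2\le36\eta^2|a|_t^2$.

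By (7), the numbers
$$\gamma=\langle a+\tilde u,\zeta\rangle+\delta,\qquad \gamma'=\langle a'+\tilde u,\zeta+\Delta\rangle+\delta$$
satisfy $\gamma\ge\lambda\|P_{\mathcal C}z^t-z^*\|^2$ and $\gamma'\ge0$. We have $\langle a'-a,\zeta\rangle=\gamma'-\gamma-\langle g'-u_i^*,\Delta\rangle$ and $\|g'-u_i^*\|\le2$. Therefore
$$\varphi(\beta\langle a'-a,\zeta\rangle)\le\tfrac\beta2(\gamma+\gamma')+12\beta^2\|\Delta\|^2.$$
Expressing $\langle a+a',\zeta\rangle$ through $\gamma+\gamma'$, we obtain
$$L_{t+1}(z^*)-L_t(z^*)\le-\tfrac\beta2(\gamma+\gamma')+2\beta\delta+2\beta\langle\tilde u,\zeta\rangle-6\langle a,a'\rangle_t+\beta\langle\tilde u,\Delta\rangle+12\beta^2\|\Delta\|^2.$$
By (14),
$$\log\int e^{-L_{t+1}}-\log\int e^{-L_t}\le|a+a'|_t^2-2|a'-a|_t^2=6\langle a,a'\rangle_t-|a|_t^2-|a'|_t^2.$$
Since $u^*\in\mathcal U$ and projections are nonexpansive,
$$\tfrac12\|u^{t+1}-u^*\|^2-\tfrac12\|u^t-u^*\|^2\le-\beta\langle\tilde u,\Delta\rangle+\tfrac12\beta^2\|\Delta\|^2.$$

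Add these three inequalities and use $12.5\,\beta^2\|\Delta\|^2\le|a|_t^2$. For $\Psi_t=-\log p_t(z^*)+\frac12\|u^t-u^*\|^2$, this gives
$$\Psi_{t+1}-\Psi_t\le-\tfrac{\beta\lambda}2\|P_{\mathcal C}z^t-z^*\|^2+2\beta\delta+2\beta\langle\tilde u,\zeta\rangle.\tag{15}$$
The last term has mean zero over $i$. It is also bounded: $L_t-L_1$ is $5\beta N$-Lipschitz, so $\mathbb E_{p_t}\nabla L_t=0$ gives $\|z^t\|\le5\beta N/(n+m)$.

Initially $\Psi_1\le2(n+m)$. On $B(z^*,1)$, the function $L_{N+1}$ is $\Gamma$-Lipschitz with $\Gamma=2(n+m)+5\beta N$. Integrating over a cube of side $1/(\sqrt n\,\Gamma)$ around $z^*$ gives $\Psi_{N+1}\ge-1-n\log(\sqrt n\,\Gamma)$. Sum (15), take expectations, divide by $\beta\lambda N/2$, and apply Jensen's inequality. ∎

## Appendix D

*Proof of Lemma 4.3.* For the analysis, replace any answer that violates (7) by the answer computed from the exact vector $V_i(p')$. By Appendix A, that answer satisfies (7). The number of calls is capped, so for small $\pi$ the replacement changes a run with probability at most $1/16$.

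*Routines 1 and 2.* Take $\delta=1/N$. By Lemmas 4.1 and 4.2, the choices $N=\tilde O(n+\sqrt m\,\kappa)$ and $N=\tilde O(\sqrt{n+m}\,\kappa)$, respectively, give $\mathbb E\|\hat z-z^*\|^2\le\rho^2/16$. So $\|\hat z-z^*\|>\rho$ has probability at most $1/16$.

Cap Routine 1 at $16$ times the bound on its expected number of calls. In Routine 2, allow each agent to be drawn at most $6N/m+\log_2(16m)$ times. By the Markov and Chernoff bounds, respectively, the cap is exceeded with probability at most $1/16$. Each call takes $n+1$ measurements.

*Routine 3.* Put $a_t=\mathbb E\|z^t-z^*\|^2$. Lemma 3.1(ii) gives
$$t\,a_{t+1}\le(t-1)a_t+\frac{2\delta}\lambda+\frac n{\lambda^2t}.$$
Hence $a_{N+1}\le2\delta/\lambda+n(1+\log N)/(\lambda^2N)$. This is at most $\rho^2/16$ for $\delta=1/N$ and a suitable $N=\tilde O(n\kappa^2)$. Use the same cap on draws as in Routine 2.

*Routine 4.* Take $\delta=1/(8\kappa)$ and $N=\lceil3n\log(16\kappa)\rceil$. Averaging (7) over the agents shows that $z^*$ is an admissible output. Suppose that an admissible $z$ has $\|z-z^*\|>\rho$. Then $z'=(z+z^*)/2$ satisfies
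$$\langle\bar g_t,w_t-z'\rangle\ge\lambda\|z-z^*\|^2/4-\delta>1/(8\kappa)\quad\text{for all }t.$$
So no $\bar g_t$ is zero, and $B(z',1/(8\kappa))$ survives every cut. But by (L1) the surviving fraction of the volume is at most $(1-1/e)^N<(16\kappa)^{-n}$, a contradiction. ∎

## Appendix E

*Proof of Theorem 4.2.* All our instances have $f_{1i}=f_{2i}=f_i$. We use that the gap is at least $\max_yF(\hat x,y)-\min_x\max_yF(x,y)$.

*Step 1: a shared convex function.* We use the following result of [13], in the form given by [14, Theorem 3.3] with no regularizer. Let $d$ be large enough and $\epsilon$ small enough. Consider a randomized algorithm with unrestricted exact evaluations that minimizes every convex $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$ over the unit ball to accuracy $\epsilon$ with probability $2/3$. It needs $\Omega(d\sigma/\log(e\sigma))$ evaluations, where $\sigma=\min\{d,\epsilon^{-2}\}$.

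Giving $f(x)$ to every agent yields
$$T=\tilde\Omega\big(d\min\{\varepsilon^{-2},d\}\big).\tag{16}$$
Now give $f(x)$ to only $m'=\min\{m,\lceil\varepsilon m\sqrt d\rceil\}$ agents in each subnetwork, and the zero function to the rest. The algorithm then minimizes $f$ to accuracy $\varepsilon m/m'\le\max\{\varepsilon,d^{-1/2}\}$ with $2m'K$ evaluations. Hence
$$K=\tilde\Omega\Big(\frac dm\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt d}\varepsilon,md\Big\}\Big).\tag{17}$$

It remains to prove
$$T=\tilde\Omega\big(d\min\{\varepsilon^{-2},\sqrt m/\varepsilon,md\}\big).\tag{18}$$
Indeed, (16) and (18) give (i). Part (ii) follows from (17), from (18) with $T=2mK$, and from $K\ge1$, which is forced by the two games $F=\pm mx_1$.

Let $\Lambda=C\sqrt{\log(2md)}$ for a large constant $C$, and put $\varepsilon'=\Lambda\varepsilon$. By Gaussian norm bounds, in each construction below all $f_i$ are $\Lambda$-Lipschitz on $B(0,2)\times B(0,2)$ with probability at least $0.99$. Run the algorithm on $f_i/\Lambda$ and fix its best random seed. This gives a deterministic algorithm whose gap for $F/m$ is at most $\varepsilon'$ with probability at least $0.89$.

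*Step 2: linear costs.* Suppose that $\alpha:=32\max\{\varepsilon',m^{-1/2}\}\le1$. Let $f_i=\langle\alpha\vartheta+\xi_i,x\rangle/\sqrt d$, where $\vartheta,\xi_1,\dots,\xi_m$ are independent standard Gaussian vectors. Let $\bar\xi$ be the average of the $\xi_i$.

With probability at least $1/2$, the algorithm succeeds, $\|\vartheta\|\ge\sqrt d/2$, and $\|\bar\xi\|\le2\sqrt{d/m}$. On this event,
$$\alpha\langle\vartheta,\hat x\rangle\le-\alpha\|\vartheta\|+2\|\bar\xi\|+\varepsilon'\sqrt d\le-\alpha\sqrt d/4.$$
Hence $\mathbb E\langle\vartheta,\hat x\rangle^2\ge d/32$.

Orthonormalize the directions measured for each $f_i$. A new direction $v_t$ reveals $\alpha\langle\vartheta,v_t\rangle$ plus fresh standard Gaussian noise. The posterior covariance of $\vartheta$ is therefore $(I+\alpha^2\sum_tv_tv_t^T)^{-1}$. It is at most $I$, and its trace is at least $d-\alpha^2T$. So the posterior mean has expected squared norm at most $\alpha^2T$, and $\mathbb E\langle\vartheta,\hat x\rangle^2\le\alpha^2T+1$. We conclude that
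$$T=\Omega\big(d\min\{\varepsilon'^{-2},m\}\big).\tag{19}$$

*Step 3: bilinear costs.* Let
$$k=\Big\lfloor\min\Big\{\frac d2,\ \frac1{40C_1\varepsilon'\sqrt{m\log d}}\Big\}\Big\rfloor,$$
where $C_1$ is a large constant. Suppose that $k$ exceeds a large constant $k_0$. We show that $T=\Omega(mdk)$. As in [25], the difficulty of a linear system will come from its smallest singular value.

Put $q=\lfloor d/(2k)\rfloor$ and $\varrho=C_1\sqrt{kq\log d}$. Identify $2kq$ coordinates of each player with $\mathbb C^{kq}$, and let $\dagger$ denote the conjugate transpose. Each $\Xi_i$ is a block diagonal matrix with $q$ blocks of size $k\times k$. The entries of these blocks and of $b\in\mathbb C^{kq}$ are independent standard complex Gaussians. Set
$$f_i(x,y)=\frac1{\sqrt k}\operatorname{Re}\,y^\dagger\Big(\Xi_ix-\frac b{\varrho\sqrt m}\Big),\qquad \mathbf A=\frac1{\sqrt m}\sum_i\Xi_i.$$
Then $\max_yF(x,y)/m=\|\mathbf A\varrho x-b\|/(\varrho\sqrt{mk})$. The blocks $A_1,\dots,A_q$ of $\mathbf A$ are standard complex Gaussian matrices.

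*(a) Success solves most blocks.* The squared distance from one row of $A_1$ to the span of the others is a unit exponential variable $\mathcal E$. The corresponding diagonal entry of $(A_1A_1^\dagger+k^{-2}I)^{-1}$ is at most $1/(k^{-2}+\mathcal E)$, which has mean $O(\log k)$. Therefore
$$\mathbb E\min_w\big(\|\mathbf Aw-b\|^2+k^{-2}\|w\|^2\big)=qk^{-2}\,\mathbb E\operatorname{tr}(A_1A_1^\dagger+k^{-2}I)^{-1}=O\Big(\frac{q\log k}k\Big).$$
With probability $0.99$, some $w$ thus has $\|w\|\le\varrho$ and $\|\mathbf Aw-b\|\le\sqrt q/40$.

By the choice of $k$, we have $\varepsilon'\varrho\sqrt{mk}\le\sqrt q/40$. So $\hat w=\varrho\hat x$ has $\|\mathbf A\hat w-b\|\le\sqrt q/20$ with probability at least $0.88$. In that case at most $q/4$ blocks have residual above $1/10$. Hence
$$\frac1q\sum_l\Pr\big(\|A_l\hat w_l-b_l\|\le\tfrac1{10}\big)\ge0.66.\tag{20}$$

*(b) The information obtained.* Reveal $b$ in advance, and answer each measurement with the complex number $y^\dagger\Xi_ix$. At the end, also reveal every $\Xi_i\hat w$, which takes $mkq$ more linear measurements. Let $\mathcal T$ be all this information. It determines $\mathbf A\hat w-b$.

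Each measurement is a complex linear functional of a single $\Xi_i$. After orthonormalization, the answers are fresh standard Gaussians. Each moves the conditional mean of $\mathbf A$ by a martingale increment with mean squared Frobenius norm $1/m$. Thus $\hat A_l=\mathbb E[A_l\mid\mathcal T]$ satisfies
$$\sum_l\mathbb E\|\hat A_l\|_F^2\le T/m+kq.\tag{21}$$
Given $\mathcal T$, the matrix $A_l-\hat A_l$ is a centered circular complex Gaussian with covariance at most $I$.

*(c) A little-known block is rarely solved.* Fix $l$ and drop it from the notation. Put $W=A-\hat A$, and consider the $\mathcal T$-measurable event
$$\mathcal S=\big\{\|A\hat w-b\|\le\tfrac1{10},\ \ \|\hat A\|_F^2\le e^{-4}k^2\big\}.$$
We claim that $\Pr(\mathcal S)\le1/4$.

For small $\tau>0$, let $H(A)=\log\det(A^\dagger A+\tau^2I)$. Put $J=(A^\dagger A+\tau^2I)^{-1}$ and $J'=(AA^\dagger+\tau^2I)^{-1}$. Differentiating and using $I-AJA^\dagger=\tau^2J'$, we find for every matrix $M$ that
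$$\partial_\zeta\partial_{\bar\zeta}H(A+\zeta M)\big|_{\zeta=0}=\tau^2\operatorname{tr}(JM^\dagger J'M)\ge0.\tag{22}$$
The sum of (22) over an orthonormal basis of matrices is $\chi(A):=\tau^2(\operatorname{tr}J)^2$. Gaussian integration by parts gives
$$\mathbb E\chi(A)=\tfrac12\,\mathbb E\,\tfrac d{dv}H(e^vA)\big|_{v=0}=\mathbb E\operatorname{tr}(A^\dagger AJ)\le k.\tag{23}$$

Let $\psi(v)=\mathbb E[H(\hat A+e^vW)\mid\mathcal T]$. By (22), $\zeta\mapsto H(\hat A+\zeta W)$ is subharmonic, so its circular means are convex in $\log|\zeta|$. Since $W$ is circular, $\psi$ is convex.

Integrate by parts in an eigenbasis of the covariance of $W$. Its eigenvalues lie in $[0,1]$, so (22) gives $\psi'(0)\le2\,\mathbb E[\chi(A)\mid\mathcal T]$. By convexity,
$$\psi(0)-\psi(-3)\le6\,\mathbb E[\chi(A)\mid\mathcal T].\tag{24}$$

On $\mathcal S$, the AM–GM and Jensen inequalities give
$$\psi(-3)\le k\log\big((e^{-4}+e^{-6})k+\tau^2\big)\le k\log k-3k.$$
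By Gram–Schmidt, $|\det A|^2$ is a product of independent Gamma variables with shapes $1,\dots,k$. Its logarithm has mean at least $k\log k-2k$ and variance $O(\log k)$. Since $H(A)\ge\log|\det A|^2$, integrating (24) over $\mathcal S$ yields
$$k\Pr(\mathcal S)\le6\,\mathbb E[\chi(A)\mathbf 1_{\mathcal S}]+O(\sqrt{\log k}).\tag{25}$$

Let $\sigma$ be the least singular value of $A$, with unit left singular vector $u$. If $\sigma>1/(10\varrho)$, then $\chi(A)\le\tau^2k^2(10\varrho)^4$. Otherwise, $\mathcal S$ forces $|u^\dagger b|\le\frac1{10}+\sigma\varrho\le\frac15$. Since $b$ is independent of $A$, this has probability at most $1/25$ given $A$. By (23),
$$\mathbb E[\chi(A)\mathbf 1_{\mathcal S}]\le k/25+\tau^2k^2(10\varrho)^4.$$
Letting $\tau\to0$ in (25) gives $\Pr(\mathcal S)\le0.24+O(\sqrt{\log k}/k)\le1/4$, as claimed.

Combining the claim with (20), (21) and Markov's inequality, we get
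$$0.66\le\frac14+e^4\Big(\frac T{mqk^2}+\frac1k\Big).$$
Hence $T=\Omega(mqk^2)=\Omega(mdk)$.

*Step 4: all accuracies.* If $k>k_0$, Step 3 gives (18). Otherwise, since $d$ is large, $\varepsilon'^{-2}=O(m\log d)$. If also $\alpha\le1$, then (19) gives $T=\tilde\Omega(d/\varepsilon^2)$, which implies (18). In the remaining case, $m<1024$ or $\varepsilon'>1/32$. Then $1/\varepsilon=\tilde O(1)$, and (18) follows from (16). ∎
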